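# A direct proof of He's inequality for linear projection equations

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $u^*$ be a zero of $e(u)=u-P_\Omega[u-(Mu+q)]$. He's projection and contraction methods rest on the inequality

$$(u-u^*)^{\mathrm T}(I+M^{\mathrm T})e(u)\ge\|e(u)\|^2+(u-u^*)^{\mathrm T}M(u-u^*)\qquad\forall u\in\mathbb R^n.$$

We prove it for every square matrix $M$ by one comparison of distances, using only the definition of a nearest point. No lemma on projections and no reformulation as a variational inequality is needed. The underlying device is known from the theory of resolvents. The gain is a modest one: the usual self-contained argument is condensed into a single step.

*Mathematics Subject Classification (2020):* 90C33, 65K15, 47H09

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a nonempty closed convex set, $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. This note concerns the equation

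$$\text{(LPE)}\qquad u=P_\Omega[u-(Mu+q)],\tag{1}$$

in which $P_\Omega(x)$ is the point of $\Omega$ nearest to $x$. Its solutions form the set $\Omega^*$ of zeros of the residual

$$e(u):=u-P_\Omega[u-(Mu+q)].\tag{2}$$

For positive semidefinite $M$, not necessarily symmetric, He [7] derived the contractive properties of four methods for (1) from the inequality displayed in the Summary. That inequality is the main theorem of [7] and sharpens a result of [6]. Related methods were developed by Solodov and Tseng [11], and a general framework was given by Giselsson [5].

The proof in [7] quotes two facts. The first is the obtuse angle property

$$\{x-P_\Omega(x)\}^{\mathrm T}\{P_\Omega(x)-z\}\ge0\qquad\forall x\in\mathbb R^n,\ z\in\Omega.\tag{3}$$

The second is that each $u^*\in\Omega^*$ solves the variational inequality

$$\text{(LVI)}\qquad (z-u^*)^{\mathrm T}(Mu^*+q)\ge0\qquad\forall z\in\Omega.\tag{4}$$

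An instance of (3) is then added to an instance of (4). The shortest earlier route we know is to substitute into the firm nonexpansiveness of the projection [4, Proposition 4.16],

$$(x-y)^{\mathrm T}\{P_\Omega(x)-P_\Omega(y)\}\ge\|P_\Omega(x)-P_\Omega(y)\|^2\qquad\forall x,y\in\mathbb R^n.\tag{5}$$

The standard proof of (5) first establishes (3) and then adds two instances of it; see, for example, [8].

Our aim is a proof that passes through none of (3)–(5). We move two nearest points towards each other along the segment that joins them. This idea is not ours. We recall it from proofs that the resolvent of a convex function on a space of nonpositive curvature is nonexpansive, a result of Jost [9, Lemma 4]; see also Mayer [10] and Bačák [2]. That is the closest earlier work in method.

Sect. 2 explains why a complete proof should not quote (3) or (5). Sect. 3 contains the proof, and Sect. 4 compares it with the earlier ones. An extension and our conclusions are given in Sect. 5. In Sects. 2–4, $\|\cdot\|$ is the Euclidean norm.

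## 2. Motivation

The proofs that quote (3) or (5) are short because they quote a special case of the theorem. To see this, take $M=0$. He's inequality then reads

$$e(u)^{\mathrm T}\{u-u^*-e(u)\}\ge0.\tag{6}$$

If $q=0$, then $\Omega^*=\Omega$ and $e(u)=u-P_\Omega(u)$, so (6) is exactly (3).

Next, given $x$ and $y$, choose

$$q=P_\Omega(y)-y,\qquad u^*=P_\Omega(y),\qquad u=x+q.$$

Then $u^*\in\Omega^*$, $u-u^*=x-y$ and $e(u)=x-y-\{P_\Omega(x)-P_\Omega(y)\}$, so (6) is exactly (5). Conversely, (5) with $x=u-(Mu+q)$ and $y=u^*-(Mu^*+q)$ gives He's inequality for any $M$. Hence (5) is equivalent to the theorem, and the length of a proof should be measured from the definition of $P_\Omega$.

The problem supplies two points of $\Omega$, namely $u-e(u)$ and $u^*$, each nearest to some given point. Moving them towards each other at equal speeds cannot decrease the sum of the two squared distances. We shall see that the initial rate of change of this sum is twice the difference between the two sides of He's inequality.

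## 3. The main theorem

The following statement is Theorem 1 of [7], with no condition on $M$.

**Theorem 1.** *Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, and let $u^*\in\Omega^*$. Then*

$$(u-u^*)^{\mathrm T}(I+M^{\mathrm T})e(u)\ge\|e(u)\|^2+(u-u^*)^{\mathrm T}M(u-u^*)\qquad\forall u\in\mathbb R^n.\tag{7}$$

*Proof.* Write $e=e(u)$, $w=Mu+q$, $w^*=Mu^*+q$ and $d=u-e-u^*$. The points of $\Omega$ nearest to $u-w$ and $u^*-w^*$ are $u-e$ and $u^*$, respectively. For $0<t\le1$, the points $u-e-td$ and $u^*+td$ lie in $\Omega$ by convexity, so they are no nearer. Thus

$$\begin{aligned}0&\le\big(\|e-w+td\|^2-\|e-w\|^2\big)+\big(\|w^*+td\|^2-\|w^*\|^2\big)\\&=2t\,d^{\mathrm T}(e-w+w^*)+2t^2\|d\|^2.\end{aligned}\tag{8}$$

Dividing by $2t$ and letting $t\to0$ gives

$$\{u-u^*-e\}^{\mathrm T}\{e-M(u-u^*)\}\ge0,$$

which, multiplied out, is (7). □

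*Remark.* The point $u$ need not lie in $\Omega$, and the case $d=0$ needs no separate treatment. Positive semidefiniteness of $M$ is not used in [7] at this stage either. It matters in the applications, where the last term of (7) has to be nonnegative.

## 4. Relation to the earlier proofs

When the quoted facts are proved as well, the arguments have the following structure.

| Proof | Statements established before (7) | Remaining work |
|---|---|---|
| He [7] | (3), then (4) | instantiate both, add, multiply out |
| By firm nonexpansiveness | (3), then (5) | substitute, multiply out |
| Sect. 3 | none | the comparison (8), a limit, multiply out |

The usual proof of (3) itself consists of a comparison along a segment, the expansion of a square and a limit. The proof in Sect. 3 performs these operations on the sum of two squared distances and arrives at (7) directly. It therefore costs little more than the first lemma of the other two proofs.

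The arguments are nevertheless closely related. Treated separately, the two brackets in (8) yield the two inequalities that He adds, (14) and (15) of [7]. What we remove is the passage through general statements about $P_\Omega$ and their subsequent specialization.

The proofs of firm nonexpansiveness in geodesic spaces in [1, 3] also pass through intermediate results. Ariza-Ruiz, Leuştean and López-Acedo [1, Proposition 3.1] use the nonexpansiveness of the projection and its constancy on the segment from $x$ to $P_\Omega(x)$. Banert [3, Sect. 2.2] first proves an analogue of (3) and then adds two instances of it.

## 5. Extensions and conclusions

The same computation covers nonlinear maps and proximal operators. Let $H$ be a real Hilbert space and let $\theta:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $\operatorname{prox}_\theta(x)$ be the minimizer of $2\theta(v)+\|x-v\|^2$ over $v\in H$. The next statement is a known consequence of the firm nonexpansiveness of $\operatorname{prox}_\theta$ [4], and we include it only for its proof.

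**Theorem 2.** *Let $H$ and $\theta$ be as above, let $F:H\to H$ be any map, and put $e(u)=u-\operatorname{prox}_\theta(u-F(u))$. If $e(u^*)=0$, then for all $u\in H$*

$$\langle u-u^*+F(u)-F(u^*),\,e(u)\rangle\ge\|e(u)\|^2+\langle u-u^*,\,F(u)-F(u^*)\rangle.\tag{9}$$

*Proof.* Put $e=e(u)$, $w=F(u)$, $w^*=F(u^*)$ and $d=u-e-u^*$. The function $\theta$ is finite at the minimizers $u-e$ and $u^*$. For $0<t\le1$, comparing them with $u-e-td$ and $u^*+td$ shows that the sum of the two brackets in (8) is at least

$$2\{\theta(u-e)+\theta(u^*)-\theta(u-e-td)-\theta(u^*+td)\}.$$

This quantity is nonnegative by convexity, so (8) holds with the inner product of $H$. Dividing by $2t$ and letting $t\to0$ gives $\langle d,e-w+w^*\rangle\ge0$, which is (9). □

In conclusion, He's inequality says that one quadratic polynomial in $t$, minimal on $[0,1]$ at $t=0$, has nonnegative slope there. Measured from the definition of the projection, this proof is simpler than the earlier proofs of (7) known to us, because it needs no intermediate result. We do not claim a new geometric idea, nor a saving for a reader who takes (3) or (5) as given.
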